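\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\Ah}{\widehat{\mathcal A}}
\newcommand{\Bh}{\widehat B}
\newcommand{\Qm}{\mathbb Q_m}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Strong consistency of sequential Monte Carlo calibration\\
by counting misclassified samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A chain test applies several statistics in a fixed order. Each of its
cutoffs is a null quantile conditional on passing the earlier stages.
When all cutoffs are estimated from one bank of \(m\) simulations, each
stage works with a subsample selected by the previous estimates.
Guchenko proved that this calibration is strongly consistent, using a
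uniform law of large numbers for a Vapnik--Chervonenkis class to handle
the selection.

We prove the same result, under the same hypotheses, from the strong law
for coin tossing. The proof counts the simulated samples that the
estimated chain and the population chain classify differently. If this
count is \(o(m)\) before a stage, the cutoffs of that stage converge. If
they converge, the count is still \(o(m)\) after the stage. The argument
needs no uniform convergence and quotes no theorem on sample quantiles.
It also applies to stationary ergodic simulation banks.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords ---}} conditional calibration,
chain test, sample quantile, strong law of large numbers}

\section{Introduction}

Suppose that we simulate a million null samples, discard the five percent
with the largest Kolmogorov--Smirnov distance, and compute variance
cutoffs from the rest. The retained samples are not independent, because
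all of them helped to set the first cutoff. Imagine, however, that the
estimated cutoff and the exact one disagree about only two hundred
samples. Then every count taken among the retained samples is within two
hundred of the count that the exact cutoff would have produced. The
latter count is an ordinary binomial variable.

The same dependence arises at every later stage of the chain test
\[
T_0\longrightarrow T_1\longrightarrow\cdots\longrightarrow T_L
\]
of Guchenko \cite{guchenko}. The main asymptotic result of that paper,
its Proposition~3.1, says that the estimated boundaries and rejection
probabilities nevertheless converge almost surely. Its proof controls the
random survivor regions through uniform convergence over all rectangles
in the space of statistics \cite{vc}. This note shows that the comparison
of counts in the example is enough.

Trimming a sample by one coordinate after another goes back to the
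tolerance regions of Wald \cite{wald} and Tukey \cite{tukey}. For
continuous laws, they find the exact distribution of the probability
content of the resulting region. Recent analyses of related nested
quantiles rely, like \cite{guchenko}, on multivariate uniform
convergence. Zhang, Wang, and Zhang \cite[Theorem~3.10]{srrm} use the
Glivenko--Cantelli property of boxes for recursive median splits. Li,
Qiao, Guo, and Sun \cite[Theorem~S.6]{coins} use a multivariate
Dvoretzky--Kiefer--Wolfowitz inequality for sequential conformal
thresholds.

Several of our ingredients are borrowed. Locating a sample quantile by
counts at two fixed points is the textbook argument for a single quantile
\cite[Section~2.3]{serfling}; see also \cite[Lemma~5.10]{vaart}.
Enclosing a variable set in a fixed one is the idea behind bracketing
\cite{blum,dehardt}. The induction over stages on symmetric differences,
and the final passage to ratios, come from \cite{guchenko}.

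The contribution is to make the induction carry the \emph{empirical} mass
of the symmetric difference. With this hypothesis, the law of large
numbers is only ever applied to nonrandom sets, and the uniform law drops
out. We treat the consistency theorem alone. The exactness of the
pooled-rank test in \cite{guchenko} is a separate result with a short
exchangeability proof there.

\section{Calibrating a chain of statistics}

We keep the notation of \cite{guchenko} and restate what is needed.

\subsection{Formal setup}

Let \(Q_0\) be the null law on the sample space \(\mathcal X\), and let
\(T_0,\ldots,T_L\) be measurable real functions on \(\mathcal X\), with
\(L<\infty\). Starting from \(\A_{-1}=\mathcal X\), define for
\(r=0,\ldots,L\)
\[
F_r(t)=Q_0(T_r\le t\mid\A_{r-1}),\qquad
\A_r=\A_{r-1}\cap\{T_r\in B_r\},\qquad
\gamma_r=Q_0(T_r\notin B_r\mid\A_{r-1}).
\]
At an active stage, finitely many quantiles of \(F_r\) are taken at
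prescribed levels, and \(B_r\) is an interval whose finite endpoints are
among them. At an inactive stage, \(B_r=\mathbb R\). The definitions give
\(Q_0(\A_r)=\prod_{s=0}^r(1-\gamma_s)\).

\subsection{Monte Carlo boundaries}

Let \(X_1^*,X_2^*,\ldots\) be iid with law \(Q_0\), and put
\(\Qm(C)=m^{-1}\#\{i\le m:X_i^*\in C\}\). Starting from
\(\Ah_{-1,m}=\mathcal X\), define
\[
\Ah_{r,m}=\Ah_{r-1,m}\cap\{T_r\in\Bh_{r,m}\},\qquad
I_{r,m}=\{i\le m:X_i^*\in\Ah_{r,m}\}.
\]
The interval \(\Bh_{r,m}\) has the same form as \(B_r\), with each
quantile replaced by the empirical quantile of the list
\((T_r(X_i^*))_{i\in I_{r-1,m}}\) at the same level. If the list is
empty, the endpoints may be chosen arbitrarily.

An empirical \(p\)-quantile of a list \(y_1,\ldots,y_N\) means any number
\(\widehat q\) such that
\begin{equation}
\label{eq:quantile}
\#\{i:y_i<\widehat q\}-1\;\le\;pN\;\le\;\#\{i:y_i\le\widehat q\}+1 .
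\end{equation}
This covers every number between the order statistics
\(y_{(\lfloor h\rfloor)}\) and \(y_{(\lceil h\rceil)}\) when
\(pN\le h\le pN+1\), with or without ties. Indeed, the first count is
then at most \(\lceil h\rceil-1\), and the second is at least
\(\lfloor h\rfloor\). The inverse empirical distribution function has
\(h=\lceil pN\rceil\). The type-7 quantile \cite{hf} used in
\cite{guchenko} has \(h=pN+1-p\).

The empirical and population rejection rates of the estimated stage are
\begin{equation}
\label{eq:rates}
\widehat\gamma_{r,m}=1-\frac{\Qm(\Ah_{r,m})}{\Qm(\Ah_{r-1,m})},
\qquad
\widetilde\gamma_{r,m}=1-\frac{Q_0(\Ah_{r,m})}{Q_0(\Ah_{r-1,m})},
\end{equation}
whenever the denominators are positive. The calibrated test rejects on
\(\widehat{\mathcal R}^{(L)}_m=\mathcal X\setminus\Ah_{L,m}\).

\section{Consistency from the ordinary strong law}

The only limit theorem used in the proof is the strong law for Bernoulli
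trials: for each fixed measurable set \(C\),
\begin{equation}
\label{eq:slln}
\Qm(C)\longrightarrow Q_0(C)\qquad\text{almost surely.}
\end{equation}

\subsection{Strong consistency of the calibrated chain}

\begin{proposition}[{Strong consistency; \cite[Proposition~3.1]{guchenko}}]
\label{prop:main}
Suppose that
\begin{enumerate}
\item[(H1)] \(Q_0(\A_{r-1})>0\) for \(0\le r\le L\);
\item[(H2)] every quantile taken at an active stage \(r\) is unique and
has a neighborhood on which \(F_r\) is continuous and strictly
increasing;
\item[(H3)] \(B_r=\Bh_{r,m}=\mathbb R\), and so \(\gamma_r=0\), at each
inactive stage.
\end{enumerate}
Then there is one event of probability one on which, for all
\(0\le r\le L\) and as \(m\to\infty\),
\begin{enumerate}
\item[(i)] the finite endpoints of \(\Bh_{r,m}\) tend to those of \(B_r\);
\item[(ii)] \(|I_{r,m}|/m\to Q_0(\A_r)=\prod_{s=0}^r(1-\gamma_s)\);
\item[(iii)] \(\widehat\gamma_{r,m}\to\gamma_r\);
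\item[(iv)] \(\widetilde\gamma_{r,m}\to\gamma_r\);
\item[(v)] \(Q_0(\widehat{\mathcal R}^{(L)}_m)\to
1-\prod_{s=0}^L(1-\gamma_s)\).
\end{enumerate}
In particular, if the levels are chosen so that
\(\prod_{s=0}^L(1-\gamma_s)=1-\alpha\), the size of the calibrated test
tends to \(\alpha\) almost surely.
\end{proposition}

\paragraph{Proof idea.}
Call a simulated sample misclassified if it survives in one of the two
chains and not in the other. Misclassifying \(o(m)\) samples changes any
count by \(o(m)\). Moving the next cutoff by a fixed distance would take
a change of order \(m\), so that cutoff converges. The samples it newly
misclassifies then lie in an arbitrarily thin \emph{fixed} strip around
the population boundary, and \eqref{eq:slln} counts them.
Appendix~\ref{app:proof} contains the complete argument.

\subsection{Why no uniform law is needed}

Write \(\A\) for a population survivor region and \(\Ah\) for its
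estimate. The estimate in \cite{guchenko} has the form
\[
|\Qm(\Ah)-Q_0(\A)|\le|\Qm(\Ah)-Q_0(\Ah)|+Q_0(\Ah\sd\A).
\]
Its first term is a sampling error on a random set, which is bounded
there by a supremum over all rectangles. We pass through the other
intermediate quantity:
\[
|\Qm(\Ah)-Q_0(\A)|\le\Qm(\Ah\sd\A)+|\Qm(\A)-Q_0(\A)|.
\]
The sampling error is now on a fixed set, and the other term is the
fraction of misclassified samples. That fraction needs no extra work. The
set inclusion that bounds \(Q_0(\Ah\sd\A)\) bounds it too, because the
inclusion does not refer to a measure.

Three ingredients of the original proof therefore disappear: the
Vapnik--Chervonenkis theorem for rectangles, uniform convergence of the
conditional empirical distribution functions, and the appeal to
consistency of empirical quantiles. None is reproved in another form. The
last is replaced by one comparison with \eqref{eq:quantile}, and stage
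zero no longer needs its own argument.

\subsection{Extensions with the same proof}

Independence enters only through \eqref{eq:slln}. By Birkhoff's ergodic
theorem, \eqref{eq:slln} holds for any stationary ergodic sequence with
marginal law \(Q_0\). Proposition~\ref{prop:main} therefore holds for
such banks as well.

Step~2 of the proof uses only convergence of the endpoints and continuity
of \(F_r\) at them. Endpoints may thus also be continuous functions of
several quantiles, provided that \(F_r\) is continuous at the resulting
points.

Finally, let \(Q_1\) be an alternative with
\(Q_1(\A_{r-1}\cap\{T_r=e\})=0\) for every stage \(r\) and finite
endpoint \(e\) of \(B_r\). Applying \(Q_1\) to the inclusion
\eqref{eq:strips} and shrinking the windows gives, stage by stage,
\(Q_1(\Ah_{r,m}\sd\A_r)\to0\) almost surely. The power of the calibrated
test then converges to that of the population test.

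\section{Conclusion}

Reusing one simulation bank at every stage is harmless in the limit
because the estimated chain misclassifies a vanishing fraction of that
bank. This property passes from each stage to the next and yields every
assertion of the consistency theorem. The argument is qualitative: like
the theorem, it concerns a fixed number of stages and gives no rate.

\subsection*{Declaration of AI-Assisted Content}

This note, including its proof, was written by an AI language model.

\appendix

\section{Proof of Proposition~\ref{prop:main}}
\label{app:proof}

\begin{proof}
Fix a realization on which \eqref{eq:slln} holds for the countably many
nonrandom sets \(\A_r\) and \(\A_{r-1}\cap\{T_r\le t\}\), \(t\) rational.
Almost every realization qualifies, and the rest of the proof is
deterministic. Put \(D_{r,m}=\Ah_{r,m}\sd\A_r\). We show by induction on
\(r\) that
\begin{equation}
\label{eq:claim}
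\mu_m(D_{r,m})\longrightarrow0
\qquad\text{for both }\mu_m=\Qm\text{ and }\mu_m=Q_0 .
\end{equation}
The set \(D_{-1,m}\) is empty. Assume \eqref{eq:claim} for \(r-1\), and
let \(a=Q_0(\A_{r-1})>0\).

\medskip
\emph{Step 1: the quantiles converge.}
Let \(N=|I_{r-1,m}|\) and \(N(t)=\#\{i\in I_{r-1,m}:T_r(X_i^*)\le t\}\).
Counting in \(\A_{r-1}\) instead of \(\Ah_{r-1,m}\) changes each number
by at most \(m\Qm(D_{r-1,m})=o(m)\). Hence, for each rational \(t\),
\[
N=am+o(m),\qquad N(t)=aF_r(t)\,m+o(m).
\]
Let \(q\) be a stage-\(r\) quantile, of level \(p\), and take rationals
\(u<q<v\). By (H2), \(F_r(u)<p<F_r(v)\). So for all large \(m\) we have
\(N>0\) and
\[
N(u)+1<pN<N(v)-1 .
\]
By \eqref{eq:quantile}, the left inequality excludes \(\widehat q\le u\)
and the right one excludes \(\widehat q>v\). Thus \(\widehat q\to q\),
which gives (i) at stage \(r\).

\medskip
\emph{Step 2: new disagreements lie in thin fixed strips.}
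Take rationals \(u_e<e<v_e\) around each finite endpoint \(e\) of
\(B_r\); an inactive stage has none. For large \(m\), each window
\((u_e,v_e]\) also contains the estimated endpoint, so \(B_r\) and
\(\Bh_{r,m}\) agree outside the windows. A point of
\(D_{r,m}\setminus D_{r-1,m}\) lies in \(\A_{r-1}\) and has its
\(T_r\)-value in \(B_r\sd\Bh_{r,m}\). Therefore
\begin{equation}
\label{eq:strips}
D_{r,m}\subseteq D_{r-1,m}\cup
\bigcup_e\bigl(\A_{r-1}\cap\{u_e<T_r\le v_e\}\bigr).
\end{equation}
Each strip is the difference of two nested sets from our countable list,
so for either choice of \(\mu_m\),
\[
\limsup_{m\to\infty}\mu_m(D_{r,m})
\le a\sum_e\bigl(F_r(v_e)-F_r(u_e)\bigr).
\]
Since \(F_r\) is continuous at each \(e\), shrinking the windows proves
\eqref{eq:claim} for \(r\).

\medskip
\emph{Step 3: the remaining assertions.}
By \eqref{eq:claim} and \(\mu_m(\A_r)\to Q_0(\A_r)\), we have
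\(\mu_m(\Ah_{r,m})\to Q_0(\A_r)\). For \(\mu_m=\Qm\) this is (ii). For
\(\mu_m=Q_0\) and \(r=L\) it gives (v). By (H1), both expressions in
\eqref{eq:rates} then tend to \(1-Q_0(\A_r)/Q_0(\A_{r-1})=\gamma_r\),
which gives (iii) and (iv).
\end{proof}

\end{document}
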